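# ON THE GAIN FROM DIFFERENT SENSING MATRICES IN UNIFORM GREEDY RECOVERY OF BLOCK SPARSE SIGNALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Joshi and Kannu proposed a greedy algorithm, SMP-GMMV, for $L$ block sparse signals with a common support, each measured by its own matrix. We ask how many rows $M$ per matrix it needs to find the support of *every* such collection in $K$ iterations. The signals have $K$ non-zero blocks of length $D$ among $P\ge K^2$. Corresponding blocks have comparable norms and deviate from a common reference by a relative amount $\alpha$. For all matrices with well-conditioned blocks and bounded $K$-block submatrices, we prove that $M$ must be at least of order $K^2D(1/L+\alpha/\sqrt L)$. For $L\le K$, we construct random matrices in this class that attain the bound with $L$ replaced by $L/\log P$, even in noise. Up to that logarithm, the best gain is therefore $L$ for identical signals and $\sqrt L$ for signals with arbitrary block directions. In the second case, for $L\le K$, i.i.d. Gaussian matrices still need order $K^2D$ rows.

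***Index Terms*—** Block sparse signal, generalized multiple measurement vectors, subspace matching pursuit, uniform recovery, lower bounds

## 1. INTRODUCTION AND SYSTEM MODEL

In the generalized multiple measurement vector (GMMV) problem, signals with a common support are observed through different matrices. The multiple measurement vector (MMV) problem is the case of a single matrix. Joshi and Kannu [1] extended subspace matching pursuit (SMP) [2] to both models and argued that GMMV is superior when the unknown vectors are identical. We study how large this advantage can be, and how much of it remains when the vectors differ.

The observations are¹

$$y^{(j)}=A^{(j)}x^{(j)}+v^{(j)},\qquad j=1,\dots,L, \tag{1}$$

where $A^{(j)}=[A_1^{(j)}\cdots A_P^{(j)}]$ has blocks of size $M\times D$ and $\|v^{(j)}\|\le\epsilon$. Unless stated otherwise, $K\ge3$, $P\ge K^2$ and $\epsilon=0$. We write $\lambda=\log P$.

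For $0\le\alpha\le5/2$, let $\mathcal X(\alpha)$ contain the collections $(x^{(1)},\dots,x^{(L)})$ for which some reference $\bar x$, with exactly $K$ non-zero blocks, satisfies

$$\|x_i^{(j)}-\bar x_i\|\le\alpha\|\bar x_i\|,\qquad \tfrac12\|\bar x_i\|\le\|x_i^{(j)}\|\le\tfrac32\|\bar x_i\|\qquad\text{for all }i,j. \tag{2}$$

The common sparsity pattern is denoted by $\mathcal S$. The class $\mathcal X(0)$ consists of identical vectors, while $\mathcal X(5/2)$ allows arbitrary block directions. Thus $\alpha^2$ is a deterministic counterpart of $1-\rho$, where $\rho$ is the correlation used in [1]. Different blocks may have arbitrarily different norms. Recovery is *uniform* if the same matrices work for every member of $\mathcal X(\alpha)$.

We call the matrices *$b$-bounded* if, for all $i,j$, all $u\in\mathbb R^D$ and all sets $\mathcal T$ of at most $K$ indices,

$$\|A_i^{(j)}u\|\ge\|u\|,\qquad \|A_{\mathcal T}^{(j)}\|\le b. \tag{3}$$

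Orthonormal blocks with mutual subspace incoherence at most $\mu$ satisfy (3) with $b^2=1+(K-1)\mu$. No lower bound on the singular values of $A_{\mathcal T}^{(j)}$ is assumed.

The uniform guarantees we know for $K$-step pursuit do not improve with $L$. The GMMV conditions stated in [1] require some matrix to have $\mu<1/(2K-1)$. Welch's argument [3] gives $D/M\le1/P+\mu^2$, so they need $M\ge K^2D/2$ for every $L$. Heckel and Bölcskei [4] likewise observe that their worst-case condition predicts no improvement over separate recovery. The gains proved in [4, 5] are for random signals. For one matrix, simultaneous pursuit gains nothing in the worst case [6], and a sharp restricted isometry condition for block pursuit is given in [7]. Failure of uniform greedy recovery from a single vector was studied for random Fourier sampling in [8]. The effect of distinct and repeated Gaussian matrices on norm concentration was studied in [9]. We know of no earlier result that determines how the uniform recovery limit depends on $L$ and $\alpha$.

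Section 2 proves the lower bound for all $b$-bounded matrices. Section 3 constructs matrices that attain it up to a logarithm when $L\le K$. Section 4 shows that Gaussian matrices, which were used in [1], do not attain it in general.

¹ *Notation:* $\|\cdot\|$ is the Euclidean or spectral norm and $\|\cdot\|_F$ is the Frobenius norm. A set subscript selects blocks. $\Pi_i^{(j)}$ is the orthogonal projection onto $\mathrm{col}(A_i^{(j)})$. Logarithms are natural. The constants $c,C,C_1$ are positive and absolute.

## 2. LIMITS OF GMMV RECOVERY

### 2.1. Recovery Algorithm

SMP-GMMV [1] proceeds as follows.

**Step 1.** Set $\Gamma=\emptyset$ and $r^{(j)}=y^{(j)}$.

**Step 2.** Add to $\Gamma$ an index $i$ that minimizes $\sum_j\|r^{(j)}-\Pi_i^{(j)}r^{(j)}\|$.

**Step 3.** Let $r^{(j)}$ be the component of $y^{(j)}$ orthogonal to $\mathrm{col}(A_\Gamma^{(j)})$.

**Step 4.** Repeat Steps 2 and 3 for $K$ iterations in total.

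The algorithm succeeds if it ends with $\Gamma=\mathcal S$. Define

$$g_i=\sum_j\big(\|r^{(j)}\|-\|r^{(j)}-\Pi_i^{(j)}r^{(j)}\|\big),\quad e_i=\sum_j\|\Pi_i^{(j)}r^{(j)}\|^2,\quad q_i=\sum_j\frac{\|\Pi_i^{(j)}r^{(j)}\|^2}{\|r^{(j)}\|},$$

with $0/0=0$. All three are continuous in the residuals. Step 2 maximizes $g_i$. Maximizing $e_i$ instead gives the block form of the algorithm MOMP of [4], which becomes SMP-MMV of [1] when the matrices coincide. Our theorems hold for both algorithms.

For $0\le s\le r$ and $r>0$, we have $s^2/(2r)\le r-\sqrt{r^2-s^2}\le s^2/r$. Hence

$$q_i/2\le g_i\le q_i. \tag{4}$$

### 2.2. Lower Bound

Put $U_i^{(j)}=A_i^{(j)}\big(A_i^{(j)T}A_i^{(j)}\big)^{-1/2}$, an orthonormal basis of the $i$-th subspace, and let $U^{(j)}=[U_1^{(j)}\cdots U_P^{(j)}]$. By (3), $U_i^{(j)T}A_i^{(j)}\succeq I$ and $\|U_{\mathcal T}^{(j)}\|\le b$ for $|\mathcal T|\le K$.

We will align a signal with a wrong block. The difficulty is that the same signal may also raise the scores of the correct blocks. For one vector, these scores can be prescribed by inverting a Gram matrix [10]. Here one vector $\bar x$ has to serve $L$ different Gram matrices, so we use a fixed point instead.

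**Lemma 1.** *Let the matrices be $b$-bounded, and assume only $P\ge2K+1$. Let $0\le\alpha\le1/2$ and $\gamma=9b^2\sqrt L/K$. Fix an index $f$, a unit vector $u\in\mathbb R^D$ and a non-negative unit vector $\omega\in\mathbb R^L$. Put $c_i^{(j)}=A_i^{(j)T}U_f^{(j)}u$. Suppose that $K$ indices $i\ne f$ satisfy*

$$\Big\|\sum_j\omega_jc_i^{(j)}\Big\|+\alpha\sum_j\omega_j\|c_i^{(j)}\|\ge\gamma. \tag{5}$$

*Then there is a member of $\mathcal X(\alpha)$ with $f\notin\mathcal S$ for which, in the first iteration, $g_f>g_i$ and $e_f>e_i$ for all $i\in\mathcal S$.*

*Proof.* Let $\mathcal T$ consist of these $K$ indices. For $i\in\mathcal T$, choose unit vectors $\bar z_i$ and $d_i^{(j)}$ in the directions of $\sum_j\omega_jc_i^{(j)}$ and $c_i^{(j)}$, respectively. When one of these is zero, any unit vector will do. Put $z_i^{(j)}=\bar z_i+\alpha d_i^{(j)}$. By (5),

$$\sum_j\omega_j\langle c_i^{(j)},z_i^{(j)}\rangle\ge\gamma. \tag{6}$$

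For $t\in[0,1]^{\mathcal T}$, consider the signals with blocks $t_iz_i^{(j)}$ on $\mathcal T$ and zero elsewhere. They satisfy (2) with $\bar x_i=t_i\bar z_i$, and

$$\|y^{(j)}\|\le Y:=\tfrac32b\sqrt K.$$

Let $q_i(t)$ be the value of $q_i$ in the first iteration, and set $\theta=2b^2LY/K$. For any set $\mathcal T'$ of $K$ indices,

$$\sum_{i\in\mathcal T'}q_i(t)=\sum_j\frac{\|U_{\mathcal T'}^{(j)T}y^{(j)}\|^2}{\|y^{(j)}\|}\le b^2LY=\frac{K\theta}{2}. \tag{7}$$

Hence fewer than $K/2$ indices of $\mathcal T'$ have $q_i(t)>\theta$.

By Brouwer's theorem, the continuous map

$$t\mapsto\Big(\min\big\{1,\max\{0,\,2-q_i(t)/\theta\}\big\}\Big)_{i\in\mathcal T}$$

of $[0,1]^{\mathcal T}$ into itself has a fixed point $t$. At this point, $t_i>0$ implies $q_i<2\theta$, and $t_i<1$ implies $q_i>\theta$. By (7), more than $K/2$ of the $t_i$ equal one. The Cauchy–Schwarz inequality and (6) now give

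$$\sqrt{e_f}\ge\sum_j\omega_j\langle U_f^{(j)}u,y^{(j)}\rangle\ge\gamma\sum_it_i\ge\frac{\gamma K}{2}.$$

Thus $e_f\ge\frac{81}{4}b^4L>18b^4L=4\theta Y$. Consequently, every block $i$ in the support satisfies

$$\frac{e_f}{2Y}>2\theta>q_i. \tag{8}$$

It remains to make the support size exactly $K$. Fewer than $K/2$ of the $t_i$ vanish. Take a set $\mathcal T'$ of $K$ indices disjoint from $\mathcal T\cup\{f\}$. By (7), more than $K/2$ of them have $q_i\le\theta$. On as many of these as are needed, place a small non-zero block, the same in all $L$ signals. The result lies in $\mathcal X(\alpha)$ and still has $\|y^{(j)}\|\le Y$. By continuity, (8) holds on the enlarged support.

Finally, (4) and (8) give $g_f\ge e_f/(2Y)>q_i\ge g_i$ and $e_f>Yq_i\ge e_i$. ∎

**Theorem 1.** *Let the matrices be $b$-bounded, with $L\ge1$, $P\ge K^2$ and $0\le\alpha\le1/2$. If*

$$M<\frac{K^2D}{83\,b^4}\max\Big\{\frac1L,\ \frac{\alpha}{\sqrt L}\Big\}, \tag{9}$$

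*then there is a member of $\mathcal X(\alpha)$ on which both algorithms select a wrong block in the first iteration, without noise.*

*Proof.* Suppose there is no such member. By Lemma 1, for every $f,u,\omega$, fewer than $K$ indices $i\ne f$ satisfy (5). We use two further facts. First, (3) gives

$$\sum_{i\in\mathcal E}\|c_i^{(j)}\|^2\le b^2\qquad\text{whenever }|\mathcal E|\le K. \tag{10}$$

Second, as in Welch's argument [3], every square matrix $H$ satisfies

$$(\operatorname{tr}H)^2\le\operatorname{rank}(H)\,\|H\|_F^2. \tag{11}$$

Fix $f$ and a standard basis vector $u$. Take $\omega_j=1/\sqrt L$, and let $\mathcal E$ consist of $f$ and the indices satisfying (5). Then $|\mathcal E|\le K$.

*The term $1/L$.* The matrix $H=\frac1L\sum_jU^{(j)T}A^{(j)}$ has rank at most $LM$ and trace at least $PD$. Its row indexed by $(f,u)$ consists of the blocks $\frac1L\sum_jc_i^{(j)}$. Outside $\mathcal E$, each block has norm less than $\gamma/\sqrt L=9b^2/K$. By (10) and convexity, the blocks in $\mathcal E$ have total squared norm at most $b^2$. Summing over the $PD$ rows and using (11), we obtain

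$$\frac{D}{LM}\le\frac{b^2}{P}+\frac{81b^4}{K^2}\le\frac{82b^4}{K^2}, \tag{12}$$

since $b\ge1$ and $P\ge K^2$.

*The term $\alpha/\sqrt L$.* Let $\alpha>0$. The definition of $\mathcal E$ gives

$$\sum_j\|c_i^{(j)}\|<\frac{\gamma\sqrt L}{\alpha}\qquad\text{for }i\notin\mathcal E. \tag{13}$$

Next let $\omega$ be the $j$-th standard basis vector. This yields a set $\mathcal E_j$, containing $f$ and of size at most $K$, such that

$$\|c_i^{(j)}\|<\gamma\qquad\text{for }i\notin\mathcal E_j. \tag{14}$$

Apply (10) to $\mathcal E$ and to each $\mathcal E_j$. For the remaining pairs $(i,j)$, use (14) on one factor of $\|c_i^{(j)}\|^2$ and (13) on the other. This gives

$$\sum_j\sum_i\|c_i^{(j)}\|^2\le2Lb^2+\frac{P\gamma^2\sqrt L}{\alpha}.$$

Summed over the $PD$ choices of $(f,u)$, the left side equals $\sum_j\|U^{(j)T}A^{(j)}\|_F^2$. Each $U^{(j)T}A^{(j)}$ has rank at most $M$ and trace at least $PD$. By (11), the sum is therefore at least $L(PD)^2/M$. Hence

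$$\frac DM\le\frac{2b^2}{P}+\frac{81b^4\sqrt L}{\alpha K^2}\le\frac{83b^4\sqrt L}{\alpha K^2}. \tag{15}$$

Together, (12) and (15) contradict (9). ∎

The classes $\mathcal X(\alpha)$ increase with $\alpha$. For $\alpha>1/2$, the theorem therefore applies with $1/2$ in place of $\alpha$.

**Corollary 1.** *If all $L$ signals are measured by the same $b$-bounded matrix, uniform recovery of $\mathcal X(\alpha)$ by either algorithm requires $M\ge K^2D/(83b^4)$, for every $L$ and $\alpha$.*

*Proof.* On identical signals, both algorithms make the same selections as for $L=1$. ∎

### 2.3. Remarks on Recovery

Some balance between the signals, as in (2), is needed for any gain. If $M<K^2D/(83b^4)$, take the failing signal for $A^{(1)}$ alone and let the other signals be very small multiples of it. By continuity, the first selection is still wrong.

Theorem 1 concerns pursuit with $K$ iterations. Allowing more iterations can remove the quadratic cost, as is known for a single vector [11].

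The proof in [1] compares the sums $\sum_j\|\Pi_i^{(j)}r^{(j)}\|$, which differ from the criterion in Step 2. We analyze the algorithm as it is defined there. The step leading to (14) does not carry over to that other criterion, and we make no claim about it.

## 3. GMMV RECOVERY WITH HASHED MATRICES

### 3.1. Sensing Matrices

The estimate (15) is close to tight when each correlation $\|c_i^{(j)}\|$ is either zero or close to the largest value allowed by (14). This suggests making most pairs of blocks exactly orthogonal in each matrix. We do so by hashing, an idea taken from CountSketch [12].

Let $M=Qm$, and divide the rows into $Q$ groups of size $m$. Choose labels $h_j(i)\in\{1,\dots,Q\}$ independently and uniformly. The block $A_i^{(j)}$ has independent $\mathcal N(0,1/m)$ entries in the rows of group $h_j(i)$, and zeros elsewhere. The case $Q=1$ gives independent Gaussian matrices.

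We use the following standard facts [13]. An $n\times n'$ standard Gaussian matrix has expected norm at most $\sqrt n+\sqrt{n'}$. If $n\ge n'$, its expected least singular value is at least $\sqrt n-\sqrt{n'}$. A 1-Lipschitz function of standard Gaussian variables exceeds its mean by $s$ with probability at most $e^{-s^2/2}$.

### 3.2. Recovery Guarantees

**Theorem 2.** *Let $L\le K$, $0\le\alpha\le5/2$ and*

$$m\ge CK^2\left(\frac{D+\lambda}{L}+\alpha^2D\min\Big\{1,\ \frac1{Q^2}+\frac\lambda L\Big\}\right). \tag{16}$$

*With probability at least $1-1/P$, the following statements hold. The matrices $\frac{10}{9}A^{(j)}$ are $\frac{11}{9}$-bounded. Both algorithms identify $\mathcal S$ for every member of $\mathcal X(\alpha)$ and all noise vectors with $\epsilon\le\frac1{25}\min_{i\in\mathcal S}\|\bar x_i\|$.*

*Proof.* We establish three events and then follow the iterations.

*Conditioning.* Given the labels, $A_{\mathcal T}^{(j)}$ is block diagonal up to permutations, with Gaussian diagonal blocks. Since $L\le K$, (16) implies $m\ge CK(D+\lambda)$. There are at most $LP^K$ pairs consisting of an index $j$ and a non-empty set of at most $K$ blocks in one group. The Gaussian bounds with $s=\sqrt m/20$ show that, except with probability $2LP^Ke^{-m/800}\le1/(3P)$,

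$$0.9\|z\|\le\|A_{\mathcal T}^{(j)}z\|\le1.1\|z\|\qquad\text{for all }j,\ z,\ |\mathcal T|\le K. \tag{17}$$

This proves the boundedness assertion.

*Triple collisions.* Let $\tau$ be the maximum, over distinct $f,k,k'$, of the number of $j$ with $h_j(f)=h_j(k)=h_j(k')$. Each such number $N$ is binomial with parameters $L$ and $Q^{-2}$, so $\mathbb Ee^N\le e^{2L/Q^2}$. Markov's inequality and a union bound give, except with probability $1/(6P)$,

$$\tau\le\min\{L,\ 2L/Q^2+4\lambda\}. \tag{18}$$

*Interference.* Fix disjoint sets $\Gamma$ and $\mathcal R\ne\emptyset$ with $|\Gamma|+|\mathcal R|=K$, and an index $f$ outside both. There are at most $P^{3K}$ choices. Let $\Pi_\perp^{(j)}$ project onto the orthogonal complement of $\mathrm{col}(A_\Gamma^{(j)})$. Put

$$p^{(j)}=\Pi_\perp^{(j)}A_{\mathcal R}^{(j)}x_{\mathcal R}^{(j)},\qquad \mathcal R_j=\{k\in\mathcal R:h_j(k)=h_j(f)\},\qquad n_j=|\mathcal R_j|.$$

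Condition on the labels and on the blocks in $\Gamma\cup\{f\}$. The projection $\Pi_\perp^{(j)}$ preserves each row group. We can therefore write $\Pi_\perp^{(j)}U_f^{(j)}=O^{(j)}Z^{(j)}$, where $\|Z^{(j)}\|\le1$ and $O^{(j)}$ has $D$ orthonormal columns supported in group $h_j(f)$. With $G^{(j)}=\sqrt m\,O^{(j)T}A_{\mathcal R}^{(j)}$, we have

$$\|\Pi_f^{(j)}p^{(j)}\|\le m^{-1/2}\|G^{(j)}x_{\mathcal R}^{(j)}\|. \tag{19}$$

The matrices $G^{(j)}$ are independent. Each has independent standard Gaussian entries in the blocks $\mathcal R_j$ and zeros elsewhere.

Stack them vertically to form $G$. By Jensen's inequality, $\mathbb E\|G\|$ is at most the expected norm of a full Gaussian matrix of the same size, which is at most $2\sqrt{KD}$. Also put $s_j=\max\{0,\|G^{(j)}\|-2\sqrt{n_jD}\}$. Then $\Pr(s_j>s)\le e^{-s^2/2}$, so $\mathbb Ee^{s_j^2/4}\le2$. It follows that each of the bounds

$$\|G\|\le2\sqrt{KD}+\sqrt{8K\lambda},\qquad\sum_js_j^2\le20K\lambda \tag{20}$$

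fails with probability at most $P^{-4K}$. Hence (20) holds for all $(\Gamma,\mathcal R,f)$ except with probability $2P^{-K}\le1/(2P)$. The three exceptional probabilities sum to at most $1/P$.

Assume (17), (18) and (20). Take any signals in $\mathcal X(\alpha)$ with $\mathcal S=\Gamma\cup\mathcal R$, and let $\xi_j=\|\bar x_{\mathcal R_j}\|$. Counting the terms $k'=k$ and $k'\ne k$ separately gives

$$\sum_jn_j\xi_j^2=\sum_{k\in\mathcal R}\|\bar x_k\|^2\sum_{k'\in\mathcal R}\big|\{j:k,k'\in\mathcal R_j\}\big|\le(L+K\tau)\|\bar x_{\mathcal R}\|^2.$$

Split $x^{(j)}$ into $\bar x$ and $x^{(j)}-\bar x$, and use $\|G^{(j)}\|^2\le8n_jD+2s_j^2$. By (2) and (20),

$$\begin{aligned}\sum_j\|G^{(j)}x_{\mathcal R}^{(j)}\|^2&\le2\|G\|^2\|\bar x_{\mathcal R}\|^2+2\alpha^2\sum_j(8n_jD+2s_j^2)\,\xi_j^2\\&\le C_1K(D+\lambda+\alpha^2D\tau)\,\|\bar x_{\mathcal R}\|^2.\end{aligned}$$

Put $w=\|\bar x_{\mathcal R}\|/\sqrt{|\mathcal R|}$, so that $\|\bar x_{\mathcal R}\|^2\le Kw^2$. For $C$ large enough, (16), (18) and (19) yield

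$$\sum_j\|\Pi_f^{(j)}p^{(j)}\|^2\le\frac{Lw^2}{625}. \tag{21}$$

*The iterations.* Suppose the blocks selected so far form a proper subset $\Gamma$ of $\mathcal S$, and let $\mathcal R=\mathcal S\setminus\Gamma$. Then $r^{(j)}=p^{(j)}+\Pi_\perp^{(j)}v^{(j)}$ and $\epsilon\le w/25$.

The vector $p^{(j)}$ equals $A_{\mathcal S}^{(j)}z$ for some $z$ with $z_{\mathcal R}=x_{\mathcal R}^{(j)}$. Hence (17) gives

$$0.9\|x_{\mathcal R}^{(j)}\|\le\|p^{(j)}\|\le1.1\|x_{\mathcal R}^{(j)}\|.$$

Moreover, $\langle x_{\mathcal R}^{(j)},A_{\mathcal R}^{(j)T}p^{(j)}\rangle=\|p^{(j)}\|^2$. Therefore

$$\sum_{i\in\mathcal R}\|\Pi_i^{(j)}p^{(j)}\|^2\ge\frac{\|A_{\mathcal R}^{(j)T}p^{(j)}\|^2}{1.1^2}\ge\Big(\frac{0.81}{1.1}\Big)^2\|x_{\mathcal R}^{(j)}\|^2\ge\frac{\|\bar x_{\mathcal R}\|^2}{8}.$$

Summing over $j$, we find $i\in\mathcal R$ with $\sum_j\|\Pi_i^{(j)}p^{(j)}\|^2\ge Lw^2/8$. Noise changes the square root of each such sum by at most $\epsilon\sqrt L$. Together with (21), this gives

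$$\sqrt{e_i}\ge0.3\,w\sqrt L,\qquad\sqrt{e_f}\le0.08\,w\sqrt L\quad\text{for every }f\notin\mathcal S.$$

Thus $e_i>9e_f$. Every $\|r^{(j)}\|$ lies between $0.41\|\bar x_{\mathcal R}\|$ and $1.69\|\bar x_{\mathcal R}\|$, so (4) gives

$$g_i\ge\frac{e_i}{3.38\|\bar x_{\mathcal R}\|}>\frac{e_f}{0.41\|\bar x_{\mathcal R}\|}\ge g_f.$$

Blocks already in $\Gamma$ have score zero. Both algorithms therefore select a block of $\mathcal R$, and induction completes the proof. ∎

**Corollary 2.** *For $L\le K$ and $0\le\alpha\le5/2$, there are $\frac{11}{9}$-bounded matrices with*

$$M\le CK^2D\left(\frac{\log P}{L}+\alpha\sqrt{\frac{\log P}{L}}\right) \tag{22}$$

*for which both algorithms recover the sparsity pattern of every member of $\mathcal X(\alpha)$. For $\alpha=0$, order $K^2(D+\log P)/L$ rows suffice.*

*Proof.* Take $Q=\max\{1,\lceil\alpha\sqrt{L/\lambda}\rceil\}$. Then $\alpha^2/Q^2\le\lambda/L$, so (16) holds with $m$ of order $K^2D\lambda/L$. This gives (22). For $\alpha=0$, use (16) directly with $Q=1$. Multiplying all the matrices by $10/9$ does not change the selections. ∎

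### 3.3. Remarks on Recovery

For fixed $b\ge11/9$ and $L\le K$, the bounds (9) and (22) differ by a factor $O(\log P)$. The factor is $O(\sqrt{\log P})$ when $\alpha^2L\ge\log P$. For identical signals with $D\ge\log P$, the optimal number of rows is exactly of order $K^2D/L$.

Once $L$ is large compared with $\log P$, the matrices of Corollary 2 have fewer than $K^2D/2$ rows. None of them then has incoherence below $1/(2K-1)$, so the conditions of [1] cannot certify them.

## 4. RESULTS FOR GAUSSIAN MATRICES

With $Q=1$, Theorem 2 shows that order $K^2\big((D+\lambda)/L+\alpha^2D\big)$ Gaussian rows suffice. The last term does not decrease with $L$, and it cannot be removed.

**Theorem 3.** *Let the $A^{(j)}$ be independent matrices with i.i.d. centered Gaussian entries of a common variance. Suppose $L\le K$, $0<\alpha\le1/2$ and $KD\le M\le c\,\alpha^2K^2D$. With probability at least $1-3K^2e^{-K/32}$, both algorithms fail on some member of $\mathcal X(\alpha)$.*

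*Proof.* Take $c=6480^{-2}$, which forces $K\ge16$. Scale the entries to have variance $4/M$, and keep only the first $2K+1$ blocks.

Apply the Gaussian bounds with $s=\sqrt M/4$. Except with probability $L(2K+2)e^{-M/32}$, every retained block has least singular value at least $1$ and every retained matrix has norm at most $6$. The retained matrices are then $6$-bounded, and in Lemma 1 we have $\gamma=324\sqrt L/K$.

Fix $f$ and $u$, and condition on the blocks $A_f^{(j)}$. For $i\ne f$, the vectors $c_i^{(j)}$ are independent with law $\mathcal N(0,4I_D/M)$. The chi-square Chernoff bound gives

$$\Pr\Big(\|c_i^{(j)}\|\le\tfrac1{10}\sqrt{D/M}\Big)\le(e/400)^{D/2}<\tfrac1{10}.$$

By Markov's inequality, each $i$ satisfies $\sum_j\|c_i^{(j)}\|\ge\frac L{20}\sqrt{D/M}$ with probability at least $4/5$. By Hoeffding's inequality, at least $K$ of the $2K$ indices do so, except with probability $e^{-0.36K}$.

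For these indices and $\omega_j=1/\sqrt L$, the left side of (5) is at least $\frac\alpha{20}\sqrt{LD/M}\ge\gamma$. Lemma 1 gives a signal for which $f$ beats every correct block. This remains true when the discarded blocks are restored. The exceptional probabilities sum to at most $3K^2e^{-K/32}$. ∎

The table collects the orders of $M$ for uniform recovery, with $L\le K$ and $b$ fixed. We have not optimized the constants.

| Matrices | Identical signals | Arbitrary block directions |
|---|---|---|
| Any common $b$-bounded matrix | $K^2D$ necessary | $K^2D$ necessary |
| Any different $b$-bounded matrices | $K^2D/L$ necessary | $K^2D/\sqrt L$ necessary |
| Independent Gaussian | $K^2(D+\lambda)/L$ sufficient | $K^2D$ necessary |
| Hashed Gaussian | $K^2(D+\lambda)/L$ sufficient | $K^2D(\lambda/L+\sqrt{\lambda/L})$ sufficient |

We draw three observations from these bounds.

- The simulations in [1] show little dependence of SMP-GMMV on correlation for random signals. Uniform recovery depends on it strongly.
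- Up to the logarithmic gap, the full factor $L$ survives as long as $\alpha^2$ is at most of order $1/L$.
- For larger $\alpha$, Gaussian matrices pay $\alpha^2K^2D$ rows, while the best bounded matrices pay $\alpha K^2D/\sqrt L$, again up to the logarithmic gap.

## 5. CONCLUSIONS

For bounded matrices, $P\ge K^2$ and $L\le K$, we determined the number of rows that SMP-GMMV needs for uniform recovery of $\mathcal X(\alpha)$. It is $K^2D(1/L+\alpha/\sqrt L)$ up to a factor $O(\log P)$. The advantage of different matrices thus ranges from $L$ for identical signals to $\sqrt L$ for arbitrary block directions. Hashed matrices attain the latter gain, and i.i.d. Gaussian matrices do not. We leave open whether the boundedness assumption can be dropped, what the exact logarithmic factor is, and what the optimal rate is for $L>K$.
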